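# On Concentration without Stable Transport in Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk certificates that improve with the size $d$ of a structured example rest on Gaussian concentration of the data distribution. Concentration is usually derived from a stable way of generating the data, such as a triangular transport with a bounded Wasserstein dependency matrix. We show that the converse fails, even approximately. We construct a distribution on $\{0,1\}^d$ that satisfies McDiarmid's inequality with a universal constant, yet is at transport distance of order $d$ from every stably generated distribution. The obstruction covers triangular transport in any variable order, martingale couplings along arbitrary filtrations, and Lipschitz images of Gaussians of any dimension. On this distribution, stable predictors generalize from $m$ examples at rate $(md)^{-1/2}$, while certificates based on a Wasserstein dependency matrix remain of order at least $m^{-1/2}$. The construction uses locally testable codes.

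## 1. Introduction

### 1.1. Overview

A segmented image carries one label per pixel, so a single large image may already allow a learner to generalize. London, Huang and Getoor [LHG16] proved PAC-Bayesian bounds to this effect. Boll and Schnörr [BS23] proposed to obtain such bounds from a generative model. They write the data distribution as the Knothe–Rosenblatt (KR) rearrangement of a product measure, and turn stability of this map into a Wasserstein dependency matrix. Data on which stability fails may be discarded as a bad set.

The existence of a KR rearrangement is a mild requirement, so the reach of this approach depends on the stability assumption. This suggests the following question.

> If a distribution concentrates as well as a product measure, is it at least close to a distribution that can be generated stably?

Some approximation must be allowed, because a learned model is never exact. We allow a small constant error per coordinate, which also accommodates bad sets. A positive answer would mean that generative models can in principle account for this kind of generalization whenever it occurs. We prove that the answer is negative.

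### 1.2. Related Work

Concentration for dependent variables is commonly proved by revealing information step by step and coupling successive conditional laws [Sch82, Mar96, CCKR07, KR08]. Kontorovich and Raginsky [KR17] unify many such results through Wasserstein matrices. These results give sufficient conditions.

For stationary processes on a finite alphabet, there is a qualitative converse. Gaussian concentration forces such a process to be a factor of an independent process and to be very weak Bernoulli, which is a coupling property of its conditional laws [OW74, MS94]. Chazottes, Gallo and Takahashi [CGT26] treat random fields and ask about stronger, finitary codings. Austin [Aus18] studies concentrated measures on finite products without stationarity. Our result shows that, in the finite setting, no converse holds with constants depending only on the concentration constant and the accuracy.

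The closest lower bound we know is that of Lovett and Viola [LV12], who use noise sensitivity and hypercontractivity to show that shallow circuits cannot sample good codes. Our argument for Gaussian generators follows their pattern. However, the uniform measure on a good code is not concentrated: any two halves of the code are at linear distance. The difficulty here is to obstruct generation while retaining full concentration.

We use the locally testable codes of [DEL+22, PK22] in the form given by Kalachev and Panteleev [KP25], together with an idea from their Lemma 12. Such codes also yield sensitivity lower bounds for algorithms [YZ26]. Our construction is inspired by hypergraph products [TZ14]. The concentration proof combines Marton's coupling with the reuse of one seed across a block source [NZ96], and our decoder is modelled on the exponential mechanism [MT07].

### 1.3. Contribution, Organization

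We construct a distribution $\mu$ on $\{0,1\}^d$ with dimension-free Gaussian concentration. Every distribution within transport distance $\varepsilon d$ of $\mu$ has the following properties.

- The entries of any Wasserstein dependency matrix sum to at least $cd^{3/2}$. This cancels the entire benefit of large examples in the resulting certificate.
- Any martingale coupling, with arbitrary latent variables, gives a variance bound of at least $cd^{3/2}$ for Lipschitz functions. Their variance under $\mu$ is $O(d)$.
- Any Gaussian generator has Lipschitz constant at least $cd^{1/4}$, and entropy tensorizes only with constant at least $c\sqrt d$.

**Organization.** Section 2 fixes the notions of concentration and stability, and Section 3 constructs $\mu$. Section 4 states the main theorem, which Section 5 applies to risk certificates. Sections 6 and 7 discuss its scope. Longer proofs are in the appendices.

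**Basic Notation.** We write $[d]=\{1,\dots,d\}$, and $x^S$ for the subvector indexed by $S$. The field $\mathbb F=\mathbb F_2$ is identified with $\{0,1\}$, and $|\cdot|$ is the Hamming weight of a binary vector or matrix. The distance $\operatorname{dist}$ refers to $\|\cdot\|_1$, and
$$\mathsf W(\nu,\mu)=\min\{\mathbb E\|X-Z\|_1: X\sim\nu,\ Z\sim\mu\}.$$
Mutual information is denoted by $I$. Constants never depend on $d$, and $d$ is always sufficiently large.

## 2. Concentration of Measure and Stability

For a Lipschitz function $f\colon[0,1]^d\to\mathbb R$, the local oscillation $\delta_j(f)$ is its Lipschitz constant in coordinate $j$.

**Definition 1 (Gaussian concentration).** A distribution has *Gaussian concentration with constant $C$* if every Lipschitz $f$ satisfies
$$\mathbb E\,e^{f-\mathbb Ef}\le\exp\big(C\|\delta(f)\|_2^2\big).\tag{1}$$

Product measures satisfy (1) with $C=1/8$ [McD89].

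**Definition 2 (Wasserstein dependency matrix).** Let $X\sim\nu$. A matrix $\Gamma\in\mathbb R_{\ge0}^{d\times d}$ is a *Wasserstein dependency matrix* for $\nu$ if
$$\Big|\int f\,d\nu(\cdot\,|\,x^{[i-1]},u)-\int f\,d\nu(\cdot\,|\,x^{[i-1]},v)\Big|\le|u-v|\sum_j\Gamma_{ij}\delta_j(f)$$
for all Lipschitz $f$. We require this for each $i$, almost every prefix $x^{[i-1]}$, and almost every pair $u,v$ of independent draws of $X_i$ given the prefix.

Such a matrix bounds the left side of (1) by $\exp(\|\Gamma\delta(f)\|_2^2/8)$ [KR17]. The KR coupling of [BS23] gives $\Gamma=D$, where $D$ collects the stability constants of the transport. Proposition 6 of [BS23] states $\Gamma=D/d$, but the factor $1/d$ has to be dropped. For independent uniform coordinates, it would bound the variance of their sum by $1/(4d)$.

The next notion removes all restrictions on what is revealed at each step.

**Definition 3 (Martingale cost).** Let $X\sim\nu$ be defined on any probability space. Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_N$ be a filtration such that $\mathcal F_0$ is trivial and $X$ is $\mathcal F_N$-measurable. Write $\nu_i$ for the law of $X$ given $\mathcal F_i$. Then
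$$\operatorname{cost}(\nu)=\inf\sum_{i=1}^N\mathbb E\,\mathsf W(\nu_i,\nu_{i-1})^2,$$
where the infimum runs over all such choices.

The martingale coupling method establishes bounds $\mathsf W(\nu_i,\nu_{i-1})\le c_i$ and concludes that 1-Lipschitz functions are sub-Gaussian with variance proxy $\sum_ic_i^2$. This sum is at least $\operatorname{cost}(\nu)$. The same holds if $X$ is a function of independent variables in arbitrary spaces, and changing the $i$-th variable moves $X$ by at most $c_i$.

## 3. A Distribution from Locally Testable Codes

We need one result from coding theory.

**Theorem 4 (Locally testable codes; [DEL+22], [KP25, Theorem 4]).** *There are constants $\alpha\in(0,1]$ and $\Delta\ge1$ such that for every $n$ there is a matrix $H\in\mathbb F^{s\times n}$, with $n/2<s\le n$, having the following properties.*

1. *Every row and column of $H$ has weight at most $\Delta$.*
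2. *The code $J=\ker H$ has dimension at least $3n/4$, and its nonzero words have weight at least $\alpha n$.*
3. *Every $u\in\operatorname{im}H$ has a preimage of weight at most $|u|/\alpha$.*

Take $n=\lfloor\sqrt{d/5}\rfloor$, so that $5n^2\le d\le6n^2$. Since $\dim(J\cap J^\perp)\le n/4$, there is a set $S_0$ of at most $n/4$ coordinates on which no nonzero word of $J\cap J^\perp$ vanishes. Let $J_0$ consist of the words of $J$ that vanish on $S_0$. Its dimension $\ell$ is at least $n/2$.

Let $G\in\mathbb F^{n\times r}$ be $H^\top$ with the unit columns $e_i$, $i\in S_0$, appended. Then $r\le2n$. After increasing $\Delta$ by one, the rows and columns of $G$ also have weight at most $\Delta$.

Let $q\in\mathbb F^{\ell\times n}$ have a basis of $J_0$ as its rows, and denote its columns by $q_1,\dots,q_n$. Then $\ker q=J_0^\perp=\operatorname{im}G$. Since $J^\perp\cap J_0=0$, we have
$$J+\operatorname{im}G=\mathbb F^n,\qquad qJ=\mathbb F^\ell.\tag{2}$$
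Since $J_0\subseteq J$,
$$\text{every nonzero linear form on }\mathbb F^\ell\text{ is nonzero on at least }\alpha n\text{ of the }q_i.\tag{3}$$

Define the linear spaces
$$\begin{aligned}
\mathcal T&=\{A\in\mathbb F^{n\times n}:HAH^\top=0\}=J\otimes\mathbb F^n+\mathbb F^n\otimes J,\\
\mathcal C_0&=\{(GP+QG^\top,\ PH^\top,\ HQ):P\in\mathbb F^{r\times n},\ Q\in\mathbb F^{n\times r}\},\\
\mathcal C&=\mathcal C_0+\{(A,0,0):A\in\mathcal T\}.
\end{aligned}$$
A triple $(A,U,V)\in\mathcal C$ has $n^2+2rs\le d$ entries. We pad it with zeros to length $d$. **Our distribution $\mu$ is the uniform measure on $\mathcal C$.**

**Lemma 5 (Quotient map).** *The map $\Phi(A,U,V)=qAq^\top$ sends $\mathcal C$ onto $\mathbb F^{\ell\times\ell}$ and has kernel $\mathcal C_0$.*

*Proof.* Surjectivity follows from (2), and $qG=0$ shows that $\Phi$ vanishes on $\mathcal C_0$. It remains to consider $A\in\mathcal T$ with $qAq^\top=0$.

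By (2), write $\mathbb F^n=E_1\oplus E_2\oplus E_3$, where $J=E_1\oplus E_2$ and $\operatorname{im}G=E_2\oplus E_3$. The two conditions on $A$ say that its components in $E_3\otimes E_3$ and $E_1\otimes E_1$ vanish. Hence $A\in\operatorname{im}G\otimes J+J\otimes\operatorname{im}G$. Thus $A=GP+QG^\top$, with the rows of $P$ and the columns of $Q$ in $J$, and $(A,0,0)\in\mathcal C_0$. ∎

## 4. Concentration without Stable Transport

The argument has three parts.

1. The measure $\mu$ is concentrated, because a few well-chosen row and column changes can undo any conditioning of small relative entropy (Proposition 6).
2. Most of $\Phi$ is unaffected by changes that are thinly spread over rows and columns (Proposition 7).
3. Consequently, a randomized decoder can extract of order $d$ bits from a corrupted sample while being very insensitive to each coordinate (Proposition 8).

Proofs are given in Appendix A.

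**Proposition 6 (Dimension-free concentration).** *The measure $\mu$ satisfies (1) with a universal constant $C$.*

In the next statement, a *cell* is a pair $b=(T,y)$ with $y\in\operatorname{im}\pi_T$. We also write $b$ for the set $\{z\in\mathcal C:\pi_Tz=y\}$.

**Proposition 7 (Local rigidity).** *There are constants $\Lambda\ge2$ and $\theta\in(0,1)$, patches $N_1,\dots,N_s$ covering $[d]$, and a linear map $\pi_T$ on $\mathcal C$ for each $T\subseteq[s]$ with $|T|\le\theta n$, such that the following hold with $R=2\Lambda\theta n^2$.*

*(a) Each patch has at most $\Lambda n$ elements, and each coordinate lies in at most $\Lambda$ patches.*

*(b) If $z\in\mathcal C$ and $|z^{N_k}|\le2\theta n$ for all $k\notin T$, then $\pi_Tz=0$.*

*(c) Every cell satisfies $\mu(b)\le2^{-n^2/16}$ and $\mu\{\operatorname{dist}(\cdot,b)\le3R\}\le2^{-n^2/32}$.*

Set $\tau=\theta^2/(16\Lambda)$, and let $*$ be a symbol indicating failure.

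**Proposition 8 (Stable decoder).** *There are a constant $C_1$ and probability vectors $p_x$, $x\in[0,1]^d$, on the cells and $*$, with the following properties.*

*(a) $\|p_x-p_{x'}\|_1\le(C_1/n)\|x-x'\|_1$.*

*(b) If $p_x(b)>0$ for a cell $b$, then $\operatorname{dist}(x,b)\le R$.*

*(c) If $\operatorname{dist}(x,\mathcal C)\le\tau n^2$, then $p_x(*)\le1/2$.*

We can now state the main result.

**Theorem 9 (Concentration without stable transport).** *There are universal constants $C,c,\varepsilon>0$ such that, for all sufficiently large $d$, the measure $\mu$ has Gaussian concentration with constant $C$, while every distribution $\nu$ on $[0,1]^d$ with $\mathsf W(\nu,\mu)\le\varepsilon d$ satisfies the following.*

*(i) $\operatorname{cost}(\nu)\ge cd^{3/2}$.*

*(ii) In every order of the coordinates, every Wasserstein dependency matrix for $\nu$ satisfies $\sum_{i,j}\Gamma_{ij}\ge cd^{3/2}$.*

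*(iii) If a locally Lipschitz map $F\colon\mathbb R^N\to[0,1]^d$, for any $N$, transports the standard Gaussian to $\nu$, then $\mathbb E\|\nabla F\|_{\mathrm{HS}}^2\ge cd^{3/2}$. In particular, its Euclidean Lipschitz constant is at least $\sqrt c\,d^{1/4}$.*

*(iv) Suppose that all bounded measurable $f\ge0$ satisfy*
$$\operatorname{Ent}_\nu f\le K\sum_i\mathbb E\operatorname{Ent}_{\nu(\cdot|X^{[d]\setminus\{i\}})}f,$$
*where $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. Then $K\ge c\sqrt d$.*

For the uniform measure on $[0,1]^d$, the first three quantities can be taken of order $d$, and $K=1$. Part (iii) also covers generators with values in $\mathbb R^d$. Clipping to the cube increases neither the norm of the Jacobian nor the distance to $\mu$.

The exponent in (i) is exact for $\mu$. A sample is a linear function of the $O(d)$ bits of $P,Q$, each affecting at most $2\Delta$ coordinates, and of $2n$ independent words of $J$, each affecting at most $n$ coordinates. Hence $\operatorname{cost}(\mu)\le O(d)+2n^3$.

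Atoms play no role. Let $Z\sim\mu$, and let $Y$ be independent and uniform on $[0,1]^d$. The law of $(1-\varepsilon/2)Z+(\varepsilon/2)Y$ has a density and satisfies (1) with constant $C+1/8$. The theorem holds for it with $\varepsilon/2$ in place of $\varepsilon$.

## 5. Consequences for Risk Certificates

Split the coordinates into inputs and labels in any way. Let $L(h,z)\in[0,1]$ be the loss of a predictor $h$, and assume the stability bound
$$\delta_j(L(h,\cdot))\le\tilde\delta_j:=\beta/d\qquad\text{for all }h,j.$$
For a posterior $\zeta$, write $\mathcal R(\zeta)$ for the risk under $\mu$ and $\mathcal R_m(\zeta)$ for the empirical risk on $m$ independent examples. At confidence $1-\eta$, the certificate of [BS23] bounds their difference by
$$2\|\Gamma\tilde\delta\|_2\sqrt{\frac{\mathrm{KL}[\zeta:\pi]+\log(1/\eta)}{2m}},$$
plus the mass of the bad set if one is removed.

**Corollary 10 (Generalization missed by dependency matrices).** *For every prior $\pi$, with probability at least $1-\eta$, all posteriors satisfy*
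$$\mathcal R(\zeta)\le\mathcal R_m(\zeta)+\beta\sqrt{\frac{8C\,(\mathrm{KL}[\zeta:\pi]+\log(2/\eta))}{md}}.\tag{4}$$
*Nevertheless, $\|\Gamma\tilde\delta\|_2\ge c\beta$ for every Wasserstein dependency matrix of every $\nu$ with $\mathsf W(\nu,\mu)\le\varepsilon d$. This includes $\nu=\mu|\mathcal B^c$ for every bad set $\mathcal B$ with $\mu(\mathcal B^c)\ge e^{-\varepsilon^2d/(4C)}$.*

*Proof.* By (1), the gap $g_h=\mathcal R(h)-\mathcal R_m(h)$ satisfies $\mathbb Ee^{tg_h}\le e^{vt^2/2}$ with $v=2C\beta^2/(md)$. Integrating against a Gaussian in $t$ gives $\mathbb Ee^{g_h^2/(4v)}\le2$. Average over $\pi$ and apply Markov's inequality. The Donsker–Varadhan formula and Jensen's inequality then give (4).

By Cauchy–Schwarz and Theorem 9(ii),
$$\|\Gamma\tilde\delta\|_2\ge\beta d^{-3/2}\sum_{i,j}\Gamma_{ij}\ge c\beta.$$
Finally, (1) implies $\mathsf W(\nu,\mu)\le2\sqrt{Cd\,\mathrm{KL}[\nu:\mu]}$ [BG99], and $\mathrm{KL}[\mu|\mathcal B^c:\mu]=-\log\mu(\mathcal B^c)$. ∎

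## 6. Limitations

The example is algebraic, and its constants are poor. It does not suggest that natural images behave in this way. The concentration in (1) is measured by coordinate oscillations, as in [BS23], and we make no claim about Euclidean concentration.

Parts (i) and (iii) prove a polynomial loss but leave room for a partial gain from large $d$. We do not know whether another distribution satisfying (1) with a universal constant has martingale cost of larger order than $d^{3/2}$.

## 7. Conclusion

A distribution can concentrate like a product measure, and thereby support generalization from one structured example, while being far from every stably generated distribution. Reordering variables, adding latent variables, discarding bad data and tolerating model error do not close this gap. Stability of a generative model is therefore a strictly stronger assumption than the concentration that PAC-Bayesian certificates use.

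## Appendix A. Full Proofs

Two auxiliary results, Lemmas 11 and 12, are proved in Appendix B.

### Proof of Proposition 6

Let $\delta=\delta(f)\ne0$ and $Z\sim\mu$. By Lemma 5, $\Phi(Z)$ is a uniform matrix, and its fibers are the cosets of $\mathcal C_0$. Put $\bar f(M)=\mathbb E[f(Z)\,|\,\Phi(Z)=M]$.

*Within a fiber.* A uniform point of a coset is a fixed point plus $(GP+QG^\top,PH^\top,HQ)$, with $P,Q$ uniform. Each bit of $P,Q$ affects at most $2\Delta$ coordinates, and each coordinate depends on at most $2\Delta$ bits. By Cauchy–Schwarz, the squared oscillations of $f$ in these bits sum to at most $4\Delta^2\|\delta\|_2^2$. McDiarmid's inequality gives
$$\mathbb E\big[e^{f(Z)-\bar f(\Phi(Z))}\,\big|\,\Phi(Z)\big]\le e^{\Delta^2\|\delta\|_2^2/2}.\tag{5}$$

*Between fibers.* Let $\rho_i$ be the sum of the oscillations over row $i$ and column $i$ of the block $A$. Then $\sum_i\rho_i\le2n\|\delta\|_2$. Call $i$ *light* if $\rho_i\le4\|\delta\|_2/\alpha$. All but at most $\alpha n/2$ indices are light. By (3), every nonzero linear form is nonzero on at least a fraction $\alpha/2$ of the light $q_i$.

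For $v\in J$, translation by $(e_iv^\top,0,0)\in\mathcal C$ maps the fiber over $M$ bijectively onto the fiber over $M+q_i(qv)^\top$. It changes $f$ by at most $\rho_i$. By (2), $qv$ ranges over all of $\mathbb F^\ell$. The same holds for the transposed move.

Lemma 11 therefore applies to $\alpha\bar f/(4\|\delta\|_2)$ and the light $q_i$. It bounds $\mathbb Ee^{\bar f-\mathbb E\bar f}$ by $e^{C'\|\delta\|_2^2}$, where $C'$ depends only on $\alpha$. Together with (5), this proves (1). ∎

### Proof of Proposition 7

*Patches.* For $k\in[s]$, let $N_k$ consist of the following entries of $(A,U,V)$:

- row $j$ and column $j$ of $A$, whenever $H_{kj}=1$;
- column $k$ of $U$ and row $k$ of $V$;
- row $a$ of $U$ and column $a$ of $V$, whenever $(HG)_{ka}=1$.

Share the padding coordinates evenly among the $s>n/2$ patches. No column of $H$ is zero, because $J$ has no word of weight one. Hence the patches cover $[d]$. The rows and columns of $HG$ have weight at most $\Delta^2$, so (a) holds with some $\Lambda\ge2$ depending only on $\Delta$.

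Fix $0<\theta\le\alpha^3/(8\Delta\Lambda)$ so small that a Hamming ball of radius $3R=6\Lambda\theta n^2$ in $\{0,1\}^d$ has at most $2^{n^2/32}$ points. The entropy bound for Hamming balls permits this, since $5n^2\le d\le6n^2$.

*The maps $\pi_T$.* For $|T|\le\theta n$, let
$$E_T=\{e\in\mathbb F^n:|e|\le\alpha n/2,\ \operatorname{supp}(He)\subseteq T\}.$$
For $e\in E_T$, Theorem 4 provides $e'$ with $He'=He$ and $|e'|\le|T|/\alpha\le\alpha n/8$. The word $e+e'\in J$ has weight below $\alpha n$, so $e=e'$. Thus all elements of $E_T$ have weight at most $\alpha n/8$. It follows that $E_T$ is closed under addition.

Let $S$ be the union of their supports. A uniform element of $E_T$ has mean weight $|S|/2$, so $|S|\le n/4$. Let $q_S$ be a matrix of the quotient map $\mathbb F^\ell\to\mathbb F^\ell/\operatorname{span}\{q_i:i\in S\}$, and define
$$\pi_Tz=q_S\,\Phi(z)\,q_S^\top.$$
The quotient has dimension at least $\ell-n/4\ge n/4$. By Lemma 5, $\pi_T$ has rank at least $n^2/16$. This gives the first bound in (c), and the choice of $\theta$ gives the second.

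*Proof of (b).* Let $z=(A,U,V)$ satisfy the hypothesis. Then $|z|\le2\theta n^2+\Lambda\theta n^2\le2\Lambda\theta n^2$.

The rows of $U$ and the columns of $V$ lie in $\operatorname{im}H$. By Theorem 4, choose $P,Q$ with $PH^\top=U$ and $HQ=V$, such that each row of $P$ has at most $1/\alpha$ times the weight of the corresponding row of $U$, and likewise for the columns of $Q$ and $V$. Put
$$A'=A+GP+QG^\top.$$
Any two choices of $P$ with $PH^\top=U$ differ by a matrix with rows in $J$, and similarly for $Q$. The definition of $\mathcal C$ therefore gives $A'\in\mathcal T$. Moreover,
$$\Phi(z)=qA'q^\top,\qquad|A'|\le(\Delta/\alpha)|z|\le\alpha^2n^2/4.$$

Since $HA'H^\top=0$, the columns of
$$A'H^\top=AH^\top+GU+Q(HG)^\top$$
lie in $J$. By the definition of $N_k$, column $k$ has weight at most $(\Delta/\alpha)|z^{N_k}|$. For $k\notin T$, this is below $\alpha n$, so the column vanishes.

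Hence every row of $A'$ of weight at most $\alpha n/2$ lies in $E_T$ and is supported in $S$. By symmetry, the same is true of the columns. At most $\alpha n/2$ columns have larger weight. A row $i\notin S$ can be nonzero only in those columns, so it has weight at most $\alpha n/2$ and is supported in $S$.

We conclude that $A'_{ij}=0$ whenever $i,j\notin S$. Therefore
$$\pi_Tz=\sum_{i,j}A'_{ij}(q_Sq_i)(q_Sq_j)^\top=0.\qquad∎$$

### Proof of Proposition 8

For every $T\subseteq[s]$ and $z\in\mathcal C$, define
$$u_x(T,z)=\prod_{k\notin T}\Big(1-\frac{\|(x-z)^{N_k}\|_1}{\theta n}\Big)_+,\qquad u_x(T)=\max_{z\in\mathcal C}u_x(T,z).$$
Put $\lambda=4^{-1/\theta}$, and assign weights to the cells $b=(T,y)$ and to $*$ by
$$w_x(b)=\lambda^{|T|}\max_{z\in b}u_x(T,z),\qquad w_x(*)=2^{-n}.$$
Let $\Sigma_x$ be the total weight, and set $p_x=w_x/\Sigma_x$.

Suppose that $|T|\le\theta n$ and that $u_x(T,z)$ and $u_x(T,z')$ are both positive. Then $z$ and $z'$ differ in at most $2\theta n$ places on each patch outside $T$. Proposition 7(b) gives $\pi_Tz=\pi_Tz'$. Thus at most one cell for each $T$ has positive weight. Since $2^s\lambda^{\theta n}\le2^{-n}$, we obtain
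$$\Sigma_x=2^{-n}+\sum_{|T|\le\theta n}\lambda^{|T|}u_x(T)\ \ge\ \sum_{T\subseteq[s]}\lambda^{|T|}u_x(T).\tag{6}$$

(a) Vary one coordinate $x_j$. The weights are Lipschitz, so they are differentiable at almost every value of $x_j$. At such a value, a weight equal to zero has derivative zero. For the positive weight belonging to $T$, if there is one, the product rule gives
$$|\partial_jw_x(b)|\le\frac{\lambda^{|T|}}{\theta n}\sum_{k\notin T:\ j\in N_k}u_x(T\cup\{k\}).$$
For fixed $k$, the map $T\mapsto T\cup\{k\}$ is injective on sets not containing $k$. At most $\Lambda$ patches contain $j$. Summing and using (6) yields
$$\|\partial_jw_x\|_1\le\frac{\Lambda}{\lambda\theta n}\Sigma_x,\qquad\text{hence}\qquad\|\partial_jp_x\|_1\le\frac{2\Lambda}{\lambda\theta n}.$$
Integrating one coordinate at a time proves (a) with $C_1=2\Lambda/(\lambda\theta)$.

(b) If $u_x(T,z)>0$ and $|T|\le\theta n$, then $\|x-z\|_1\le s\theta n+|T|\Lambda n\le R$.

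(c) Let $z\in\mathcal C$ satisfy $\|x-z\|_1\le\tau n^2$. Let $T$ be the set of $k$ with $\|(x-z)^{N_k}\|_1>\theta n/4$. Then $|T|\le4\Lambda\tau n/\theta=\theta n/4$. The cell $(T,\pi_Tz)$ has weight at least $4^{-n/4}(3/4)^n\ge2^{-n}=w_x(*)$. ∎

### Proof of Theorem 9

Concentration is Proposition 6. Put $\varepsilon=\tau/120$, and couple $X\sim\nu$ optimally with $Z\sim\mu$. Then
$$\mathbb E\|X-Z\|_1\le\tau n^2/20,\qquad\mathbb P(\|X-Z\|_1>\tau n^2)\le1/20.\tag{7}$$
We will also use that $\tau n^2\le R$ and that $n$ is of order $\sqrt d$.

**Part (i).** For each cell, let $f_b(x)=(1-\operatorname{dist}(x,b)/(2R))_+$. Proposition 8(b,c) and (7) give
$$\mathbb E\sum_bp_X(b)f_b(X)\ge\frac{19}{20}\cdot\frac12\cdot\frac12.$$
Proposition 7(c) and (7) give $\mathbb Ef_b(X)\le1/20+2^{-n^2/32}$ for every cell. Consequently,
$$\sum_b\operatorname{Cov}\big(p_X(b),f_b(X)\big)\ge\frac18.\tag{8}$$

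Take any filtration as in Definition 3, and write $W_i=\mathsf W(\nu_i,\nu_{i-1})$. By orthogonality of martingale increments, the left side of (8) equals
$$\sum_i\mathbb E\sum_b\Big(\int p_x(b)\,(\nu_i-\nu_{i-1})(dx)\Big)\Big(\int f_b\,d(\nu_i-\nu_{i-1})\Big).$$
Each second factor is at most $W_i/(2R)$ in absolute value. By Proposition 8(a), applied under an optimal coupling, the absolute values of the first factors sum over $b$ to at most $C_1W_i/n$. Hence
$$\sum_i\mathbb EW_i^2\ge\frac{Rn}{4C_1}\ge cd^{3/2}.$$

**Parts (ii) and (iv).** Given $(X,Z)$, draw $B\sim p_X$. Consider the event that $B\ne*$ and $\operatorname{dist}(Z,B)\le3R$. By Proposition 8 and (7), it has probability at least $19/40$. If $B$ and $Z$ were independent with the same marginals, Proposition 7(c) would bound its probability by $2^{-n^2/32}$. Data processing therefore gives
$$I(X;B)\ge I(Z;B)\ge\Big(\frac{19}{40}\cdot\frac{n^2}{32}-1\Big)\log2\ge c_1d\tag{9}$$
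for a constant $c_1>0$.

For (ii), number the coordinates in the given order and put $\gamma_i=\sum_j\Gamma_{ij}$. By Kantorovich duality, the two conditional laws in Definition 2 are at $\mathsf W$-distance at most $\gamma_i|u-v|$. The corresponding laws of $B$ are thus at $\ell^1$-distance at most $(C_1\gamma_i/n)|u-v|$. The chain rule and Lemma 12 give
$$c_1d\le\sum_iI(X_i;B\,|\,X^{[i-1]})\le\frac{C_1}n\sum_{i,j}\Gamma_{ij}.$$

For (iv), apply the assumed inequality to $x\mapsto p_x(b)$ and sum over all outcomes, including $*$. Together with Proposition 8(a) and Lemma 12, this gives
$$c_1d\le I(X;B)\le K\sum_iI(X_i;B\,|\,X^{[d]\setminus\{i\}})\le KdC_1/n.$$

**Part (iii).** Add one Gaussian coordinate, ignored by $F$, and use it to randomize the coupling. Then $X=F(\omega)$ and $Z$ are both measurable functions of a standard Gaussian vector $\omega$.

Put $a=32/n$. Let $\omega'$ be a standard Gaussian vector with correlation $\varrho=1-2a$ to $\omega$, and let $X',Z'$ be the corresponding values. Gaussian hypercontractivity [Nel73] gives, for every measurable set $E$,
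$$\mathbb P(\omega\in E,\ \omega'\in E)\le\mathbb P(\omega\in E)^{2/(1+\varrho)}\le\mathbb P(\omega\in E)^{1+a}.$$
There are at most $2^n$ sets $T$. By Proposition 7(c), the probability that $Z$ and $Z'$ share a cell is at most
$$\sum_b\mu(b)^{1+a}\le2^n\,2^{-an^2/16}=2^{-n}.$$

If $\|Z-Z'\|_1\le32\tau n^2=2\theta^2n^2/\Lambda$, then at most $\theta n$ patches contain more than $2\theta n$ disagreements. In that case $Z$ and $Z'$ share a cell, by Proposition 7(b). It follows that $\mathbb E\|Z-Z'\|_1\ge16\tau n^2$. By (7),
$$\mathbb E\|X-X'\|_1\ge15\tau n^2\ge2\tau d.$$

We may assume that $\mathbb E\|\nabla F\|_{\mathrm{HS}}^2$ is finite. Expanding $F$ in Hermite polynomials and using $1-\varrho^k\le k(1-\varrho)$ gives
$$\mathbb E\|X-X'\|_2^2\le4a\,\mathbb E\|\nabla F\|_{\mathrm{HS}}^2.$$
By Cauchy–Schwarz, $\mathbb E\|\nabla F\|_{\mathrm{HS}}^2\ge\tau^2d/a\ge cd^{3/2}$. The last assertion follows from $\|\nabla F\|_{\mathrm{HS}}^2\le d\operatorname{Lip}(F)^2$. ∎

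## Appendix B. Additional Lemmata

**Lemma 11 (Concentration under row and column moves).** *Let $(q_i)$ be a finite family in $\mathbb F^\ell$ such that every nonzero linear form is nonzero on at least a fraction $\sigma>0$ of it. Suppose that $g\colon\mathbb F^{\ell\times\ell}\to\mathbb R$ changes by at most one when $q_iv^\top$ or $vq_i^\top$ is added, for any $i$ and $v$. Then, under the uniform measure,*
$$\mathbb Ee^{t(g-\mathbb Eg)}\le e^{C_\sigma t^2}\qquad\text{for all }t\in\mathbb R,$$
*where $C_\sigma$ depends only on $\sigma$.*

*Proof.* The $q_i$ span $\mathbb F^\ell$. Replace $g(M)$ by $g(M_0M)$, where $M_0$ is invertible and has its columns among the $q_i$. Now $g$ changes by at most one when a single row is replaced, and also when any $vq_i^\top$ is added.

Let $g_0$ be a median of $g$. Suppose that $\{g\ge g_0+t\}$ has probability $e^{-K}>0$, and let $M$ be uniform on this set. We transform $M$ into a nearly uniform matrix using few moves.

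Write $\langle\cdot\rangle$ for the uniform average over $\mathbb F^\ell$. Let $p_j$ be the conditional density of row $M_j$ given the earlier rows, relative to the uniform measure. Put $\varphi(u)=u\log u-u+1\ge0$ and $\kappa_j=\langle\varphi(p_j)\rangle$. The chain rule gives $\sum_j\mathbb E\kappa_j=K$. Set
$$m=\lceil20(1+\sqrt K)/\sigma\rceil,\qquad\Theta=e^{\sigma m/2},\qquad\text{so that}\quad\log\Theta\ge10(1+\sqrt K).$$

*Step 1: row moves.* Keep row $j$ with probability $\min(1,\Theta/p_j(M_j))$, and otherwise replace it by an independent uniform row. Given the earlier rows of $M$, the replacement probability and the density of the resulting row are
$$\beta_j=\langle(p_j-\Theta)_+\rangle,\qquad\tilde p_j=\min(p_j,\Theta)+\beta_j.$$
For $u\ge\Theta$, we have $\varphi(u)\ge\frac12u\log\Theta$. Hence $\beta_j\le2\kappa_j/\log\Theta$, and the expected number of replaced rows is at most $\sqrt K/5$. With probability at least $4/5$, at most $\sqrt K$ rows are replaced.

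Since $\varphi''\ge1/\Theta$ on $(0,\Theta]$ and $\varphi$ increases beyond $\Theta$, we also have
$$\langle(\tilde p_j-1)^2\rangle\le\langle(\min(p_j,\Theta)-1)^2\rangle\le2\Theta\kappa_j.\tag{10}$$

*Step 2: column moves.* Independently draw $m$ members of the family $(q_i)$, uniformly with replacement, and let $E$ be their span. Add an independent uniform element of $E$ to every row, and call the result $M'$. The added matrix is a sum of $m$ matrices of the form $vq_i^\top$, so this step changes $g$ by at most $m$.

Condition on $E$, on the rows of $M$ before $j$, and on the randomness used for those rows. The density of $M'_j$ is then the average $\tilde p_j^E$ of $\tilde p_j$ over cosets of $E$. This average retains exactly the Fourier coefficients whose linear forms vanish on $E$. A fixed nonzero form does so with probability at most $(1-\sigma)^m\le\Theta^{-2}$. As $\tilde p_j$ is independent of $E$, Parseval's identity and (10) give
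$$\mathbb E\langle(\tilde p_j^E-1)^2\rangle\le2\,\mathbb E\kappa_j/\Theta.$$
The chain rule, convexity of relative entropy, and the bound $\varphi(u)\le(u-1)^2$ now imply
$$\mathrm{KL}[\operatorname{law}(M'):\text{uniform}]\le2K/\Theta\le1/50.$$
By Pinsker's inequality, $g(M')\le g_0$ with probability at least $2/5$.

*Conclusion.* With positive probability, $g(M')\le g_0$ and at most $\sqrt K$ rows were replaced. Since $g(M)\ge g_0+t$, this forces
$$t\le m+\sqrt K\le21(1+\sqrt K)/\sigma.$$
Applying the same argument to $-g$, we obtain
$$\mathbb P(|g-g_0|\ge t)\le2\exp\big(-(\sigma t/21-1)_+^2\big).$$
This is a sub-Gaussian tail with constants depending only on $\sigma$. It implies the stated bound for the centered variable [Ver18, Proposition 2.5.2 and Lemma 2.6.8]. ∎

The last lemma uses the comparison of mutual information with the information radius of order infinity [Sib69].

**Lemma 12 (Information carried by one coordinate).** *Let $Y$ take values in $[0,1]$, and let $B$ take finitely many values, with conditional law $P_Y$ given $Y$. Suppose that $\|P_u-P_v\|_1\le\kappa|u-v|$ for almost every pair $u,v$ of independent draws of $Y$. Then $I(Y;B)\le\kappa$.*

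*Proof.* Sort $k$ independent draws as $u_1\le\dots\le u_k$. Almost surely,
$$\sum_b\max_lP_{u_l}(b)\le1+\sum_{l<k}\|P_{u_{l+1}}-P_{u_l}\|_1\le1+\kappa.$$
Letting $k\to\infty$ shows that the numbers $\bar P(b)=\operatorname{ess\,sup}P_Y(b)$ sum to at most $1+\kappa$. Normalize them to a probability vector $Q$. Then $P_Y\le(1+\kappa)Q$ almost surely, and
$$I(Y;B)\le\mathbb E\,\mathrm{KL}[P_Y:Q]\le\log(1+\kappa)\le\kappa.\qquad∎$$
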